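# Beyond Output Agreement: The Exact Price of Binary Effort without Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output agreement lets a requester pay for effort on tasks whose answers she cannot check. Liu and Chen showed how to choose its bonus when workers have private effort costs. We solve the requester's single-task problem over all mechanisms, including sequential and randomized ones. Workers are risk neutral, have independent atomless costs, and choose between a costly signal and a free garbling of it. The finite signal distribution is known, and payments are nonnegative but uncapped. If peers' signals can detect each worker's effort, the supremum of the requester's equilibrium utility is the value of a one-person sequential search problem with explicit prices. Each price is Myerson's virtual cost, modified by a single leakage coefficient.

In the symmetric binary model we derive three consequences. When effortless answers are pure noise, sequential output agreement with a paid opt-out is optimal in the large-crowd limit. With a common concave cost distribution, one extra worker is worth more than free verification, unless the verified mechanism elicits exponentially little effort. When effortless answers beat chance and indifferent workers tell the truth, the optimum is approached in *every* equilibrium. With two alternating groups of returning workers and an unknown common cost distribution, this last guarantee extends to regret $O(\sqrt T)$ over $T$ tasks.

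## 1 Introduction

A requester who crowdsources a question usually does so because she cannot answer it herself. She is then unable to pay for correct answers, and must pay by comparing workers with one another. Peer prediction mechanisms [Miller et al., 2005] do this. The simplest of them, output agreement, gives a bonus for matching a peer.

Liu and Chen [2016] posed the requester's economic problem in this setting. Each worker privately knows how much effort would cost him, and the requester wants to maximize the accuracy of her final answer minus her payments. They optimized the bonus of output agreement, first for a known cost distribution and then for an unknown one. They left open the choice of crowd size and the removal of collusive equilibria among returning workers.

Their work raises a more basic question: how well can this requester do at all? She could ask for cost reports, hire workers one at a time, stop early, or pay by any rule she likes. Her choices interact, because each worker is both a source of information and the standard by which others are judged. Hiring fewer workers saves money but weakens the incentives of those who remain.

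We answer the question exactly, for any finite signal distribution and any finite decision problem. Let $\lambda_i$ be the largest factor by which effort can multiply worker $i$'s expected score, when a nonnegative score is computed against the costly signals of all his peers. Suppose that his cost distribution $F_i$ is concave, as Liu and Chen assume, with density $f_i$. Then the requester is in the position of a statistician who can buy his signal at the price

$$\psi_i(c)=c+\frac{F_i(c)}{f_i(c)}+\frac{1}{(\lambda_i-1)f_i(c)}. \tag{1}$$

The first term pays for the effort and the second for its privately known cost. The third is the entire effect of hidden effort and missing ground truth.

Our contributions, in the model of Section 2, are the following.

- **The optimum over all mechanisms.** If every $\lambda_i>1$, the supremum of the requester's utility equals the value of sequential search at prices (1). For non-concave $F_i$ the prices are ironed. One explicit mechanism approaches this value (Theorem 3.5).
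- **No loss from equilibrium selection.** In the binary model with informative free signals and Liu and Chen's tie-breaking assumption, the same value is approached in every equilibrium (Theorem 3.6).
- **The place of output agreement.** In the binary model with uninformative free signals and identically distributed costs, we find the limit of the optimum as the crowd grows. A sequential form of output agreement with an opt-out approaches it with bounded payments (Theorem 3.7). Truthful threshold equilibria of the ordinary form can obtain an arbitrarily small fraction of the available gain (Proposition 3.8).
- **The value of ground truth.** In the binary model with a common concave cost distribution, $N+1$ unverified workers beat any verified mechanism with $N$ workers, provided that its expected effort exceeds an explicit, exponentially small threshold (Theorem 3.9).
- **Learning.** With $2N$ returning workers and an unknown common cost distribution, regret against the optimal $N$-worker single-task mechanism is $O(\sqrt T)$ in an exact equilibrium. Under the assumptions of Theorem 3.6, this holds in every perfect Bayesian equilibrium (Section 4).

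### 1.1 Related work

Dasgupta and Ghosh [2013] study effort in peer prediction, and Jurca and Faltings [2006] minimize payments by linear programming. Azrieli [2021] characterizes least-cost contracts for experts who monitor each other, and paying for unanimity appears there. In these papers the designer does not screen private costs.

For one agent, a known cost and a verifiable state, Papireddygari and Waggoner [2022] give the cheapest nonnegative scoring rule in closed form. When the free signal is uninformative, our coefficient $\lambda_i$ is their quantity with the peers' signals in place of the state. Its logarithm is then maximal leakage [Alvim et al., 2012; Issa et al., 2020].

Our treatment of private costs follows Myerson [1981] and Bulow and Roberts [1989]. The deviation that determines our payment bound, bidding low and then shirking, is studied by Chakraborty et al. [2021] for the procurement of one project with an observable outcome. Gottlieb and Moreira [2022] and Bollini et al. [2026] also combine hidden types and hidden effort with observable outcomes. Cacciamani et al. [2023] compute multi-agent information contracts that may depend on the true state, and Hu et al. [2026] design procurement auctions for data of unknown quality. We know of no earlier characterization of the optimum with private costs, hidden effort and no verification together.

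Several of our devices are borrowed. Rare randomized checks appear in Legros and Matthews [1993] and Rahman [2012], and concealing the order of consultation in Gershkov and Szentes [2009]. Our uniqueness argument combines a hierarchy of checks [de Alfaro et al., 2016] with honesty under indifference [Dutta and Sen, 2012]. Random thresholds and payments to excluded workers come from Liu and Chen [2016]; see also Shah and Zhou [2015] on skipping.

For learning, Liu and Chen [2016, 2017] obtain regret $\tilde O(T^{2/3})$ with cost reports and $\tilde O(T^{3/4})$ without them. Both bounds are against the best bonus in a fixed mechanism. We take the use of two groups from the second paper, and estimate prices from an empirical distribution as Roughgarden and Schrijvers [2016] do. Han et al. [2025] treat the complementary problem of learning the signal distribution from myopic agents with a common effort cost.

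*Caveats:* For a fixed crowd, we come within $O(\varepsilon)$ of the optimum using rare payments of size $O(1/\varepsilon)$, so risk neutrality matters. Workers choose effort before seeing any signal. Our uniqueness results remove collusive equilibria, but do not cover coalitions that exchange messages or side payments. The learning benchmark does not include mechanisms that link payments across tasks.

## 2 Problem formulation

### 2.1 Mechanisms

A requester has one task and $N\ge2$ workers. A *mechanism* is any protocol with finitely many rounds in which she exchanges private messages with the workers, takes a decision, and makes nonnegative payments $\mathrm{pay}_1,\dots,\mathrm{pay}_N$. She commits to the protocol, which may be adaptive and randomized. Her actions depend only on the messages and her own coins.

She chooses when to release the task to each worker. A worker sees only the messages addressed to him. In particular, he need not know how many others were consulted before him.

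Peer output agreement (PA) pays a bonus $B$ for matching a random peer. Group output agreement (GA) pays it for matching the majority of the other workers. Both are mechanisms in this sense.

### 2.2 Agent models

The state $Y$ and the costly signals $X=(X_1,\dots,X_N)$ take finitely many values and have a commonly known joint distribution. Worker $i$ also has a free signal $Z_i$, generated from $X_i$ by a known channel with independent noise.

After the task is released to him, worker $i$ may examine it once. With effort ($e_i=1$) he pays $c_i$ and sees $X_i$. Without effort ($e_i=0$) he sees $Z_i$. Not examining the task also counts as $e_i=0$.

Each worker knows his cost from the start. Costs are independent of one another and of the state and signals, and $c_i$ has an atomless distribution $F_i$ on $[0,1]$. Worker $i$ maximizes $E[\mathrm{pay}_i-c_ie_i]$. *Equilibrium* means Bayesian Nash equilibrium.

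The **binary model** is Liu and Chen's model with a uniform prior. The state is a fair bit, and the $X_i$ are conditionally independent bits, each correct with probability $P_H$. The bit $Z_i$ is $X_i$ passed through a symmetric channel and is correct with probability $P_L$, where $1/2\le P_L<P_H\le1$. We write $\gamma_H=2P_H-1$ and $\gamma_L=2P_L-1$.

The following tie-breaking assumption comes from Section 4 of Liu and Chen [2016]. We use it only where stated.

**Assumption 2.1.** A worker whose answer has no effect on his expected utility reports the signal that he saw.

### 2.3 Requester model

The requester chooses $d$ from a finite set and obtains $v(d,Y)\in[0,1]$. In the binary model, $v$ indicates a correct label. Her utility is

$$U_D=E\Big[v(d,Y)-\sum_i\mathrm{pay}_i\Big].$$

Let $\mathrm{OPT}$ be the supremum of $U_D$ over all mechanisms and all their equilibria. We write $\mathrm{OPT}_N$ when the crowd size varies.

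We compare this with a problem that has no incentives in it. A *search policy* $\pi$ adaptively consults workers, each at most once, and then takes a decision. From each consulted worker it reads either $Z_i$ or $X_i$. Let $v(\pi)$ be its expected decision value and $a_i(\pi)$ the probability that it reads $X_i$. For prices $p\ge0$, define

$$V(p)=\max_\pi\Big\{v(\pi)-\sum_i p_i\,a_i(\pi)\Big\}.$$

There are finitely many deterministic policies, and we take them to stop at any history of probability zero. Let $\pi_p$ be the first optimal one in a fixed list.

Adding two optimality inequalities shows that $a_i(\pi_p)$ is nonincreasing in $p_i$. It is zero when $p_i>1$, because stopping instead of buying $X_i$ loses at most $1$ in decision value. Also, $V$ is nonincreasing in each price and takes values in $[0,1]$.

## 3 Optimal mechanism with known cost distribution

We first bound what any equilibrium must pay for effort, and then construct a mechanism that approaches the bound. Proofs are in the appendices.

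### 3.1 Equilibrium characterization

**Definition 3.1.** The *leakage coefficient* of worker $i$ is

$$\lambda_i=\max\big\{E\,g(X_i,X_{-i}):\ g\ge0,\ \ E\,g(\sigma(Z_i),X_{-i})\le1\ \text{ for all maps }\sigma\big\}.$$

Here $\sigma$ maps free signals to values of $X_i$. We set $\rho_i=1/(\lambda_i-1)$.

The score $g\equiv1$ shows that $\lambda_i\ge1$. **We assume throughout that every $\lambda_i>1$.** Appendix B shows that a worker with $\lambda_i=1$ almost surely exerts no effort in any equilibrium with finite expected payments.

**Lemma 3.2.**

(a) There is a score $g_i\ge0$ such that, for all maps $\phi$ and $\sigma$,
$$E\,g_i(X_i,X_{-i})=1,\qquad E\,g_i(\phi(X_i),X_{-i})\le1,\qquad E\,g_i(\sigma(Z_i),X_{-i})\le1/\lambda_i.$$

(b) There is a random map $\sigma$, independent of everything else, such that for all $x$,
$$P(\sigma(Z_i)=x\mid X_{-i})\ge P(X_i=x\mid X_{-i})/\lambda_i.$$

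(c) If $Z_i$ is independent of $X_i$, then $\lambda_i=\sum_x\max_wP(X_i=x\mid X_{-i}=w)$.

(d) In the binary model, $g_i$ can be taken proportional to the indicator that all $N$ answers agree, and $\rho_i$ equals
$$\rho^{(N)}=\frac1{P_H-P_L}\Big(P_L+\frac{r^{N-1}}{1-r^{N-1}}\Big),\qquad r=\frac{1-P_H}{P_H}.$$

For nonincreasing $q:[0,1]\to[0,1]$, define

$$C_i[q]=E\Big[c_iq(c_i)+\int_{c_i}^1q\Big]+\rho_i\int_0^1q.$$

For the threshold rule $q=\mathbf 1_{[0,s]}$, this equals $C_i(s):=s\,(F_i(s)+\rho_i)$. For general $q$, put $s_u=\sup\{c:q(c)>u\}$, with $\sup\emptyset=0$. Decomposing $q$ into its level sets gives

$$C_i[q]=\int_0^1C_i(s_u)\,du. \tag{2}$$

**Lemma 3.3.** Consider any equilibrium of any mechanism with finite expected payments. For each $i$ there is a nonincreasing $q_i$ such that $P(e_i=1\mid c_i)=q_i(c_i)$ almost surely and $E[\mathrm{pay}_i]\ge C_i[q_i]$.

The first term of $C_i[q]$ is the usual screening payment. The second arises because the most expensive type can pose as the cheapest and fake his signal using Lemma 3.2(b). Every possible play then keeps at least a $1/\lambda_i$ fraction of its probability, however the mechanism reacts to his messages.

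To turn this bound into prices, let $s_i(p)$ be the largest maximizer of $pF_i(s)-C_i(s)$ over $s\in[0,1]$. Define the *virtual cost*

$$\psi_i(c)=\min\big\{2,\ \inf\{p\ge0:s_i(p)\ge c\}\big\}.$$

The cap is harmless because prices above $1$ are never paid.

**Lemma 3.4.** The function $\psi_i$ is nondecreasing, and $C_i[q]\ge E[\psi_i(c_i)q(c_i)]$ for every nonincreasing $q:[0,1]\to[0,1]$. Equality holds if $q=a\circ\psi_i$, where $a$ is nonincreasing and vanishes above $1$. If $F_i$ is concave, then $\psi_i$ is almost surely the minimum of $2$ and expression (1).

### 3.2 Optimal solution for data requester

The coefficient $\lambda_i$ presumes that all of worker $i$'s peers exert effort, whereas a good search hires only a few. We reconcile the two by making every answer-dependent payment in a rare event that the worker cannot recognize.

Each worker receives exactly one instruction, together with the task, and returns one answer $L_i$. The instructions WORK and PANEL ask for $X_i$, and GLANCE asks for $Z_i$. A worker is *obedient* if he reports his true cost, acquires the requested signal, and reports it truthfully.

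> **Mechanism 1 (`M_Audit`).** Fix $0<\varepsilon\le1/(4N)$ and let $\kappa=1-(2N-1)\varepsilon$.
>
> 1. Collect cost reports $\tilde c_i\in[0,1]$. Set $p_i=\psi_i(\tilde c_i)$, except that $p_i=2$ if $\tilde c_i=1$.
> 2. With probability $1-\varepsilon$, select the policy $\pi_p$. Otherwise draw $u$ uniformly from $[0,1]$ and select a policy that reads $X_i$ exactly when $\tilde c_i<u$. Holding the other reports fixed, let $q_i(c)$ be the probability that the selected policy, run on true signals, reads $X_i$ when $i$ reports $c$. Put $G_i(c)=cq_i(c)+\int_c^1q_i$.
> 3. Secretly draw one of the following modes.
>    - *Search*, with probability $1-2N\varepsilon$. Run the selected policy on the workers' answers, sending WORK or GLANCE as it requires, and take its decision. Unconsulted workers receive GLANCE.
>    - *Audit $i$*, with probability $\varepsilon$ for each $i$. Run the selected policy on simulated signals, and give $i$ the instruction he would have received. All others receive PANEL. If $i$ received GLANCE, pay him $\kappa$. If he received WORK, pay him
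>    $$\frac\kappa\varepsilon\Big[(1+\rho_i)\frac{G_i(\tilde c_i)}{q_i(\tilde c_i)}+\varepsilon\Big]\,g_i(L_i,L_{-i}).$$
>    - *Check $i$*, with probability $\varepsilon$ for each $i$. Everyone receives PANEL. Pay $i$ the amount $2N(1+\rho_i)\,g_i(L_i,L_{-i})$.
> 4. In every mode, also pay each worker $\kappa\rho_i\,(G_i(0)-G_i(\tilde c_i))$. Outside the search mode, decide arbitrarily.

**Remarks:** 1. Step 4 pays workers for declining work, so that none gains by taking a job he intends to shirk. 2. In the binary model the signals are exchangeable. It is therefore optimal to buy from the cheapest unconsulted worker and to take free signals from the most expensive. An optimal policy can be found by dynamic programming over two counts and two vote tallies, which gives $O(N^4)$ states.

**Theorem 3.5.** In the model of Section 2, if every $\lambda_i>1$, then

$$\mathrm{OPT}=E\,V\big(\psi_1(c_1),\dots,\psi_N(c_N)\big).$$

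Obedience is an equilibrium of (`M_Audit`), whatever workers believe about one another's costs. It gives $U_D\ge\mathrm{OPT}-O(\varepsilon)$, and all payments are $O(1/\varepsilon)$. The constants depend only on $N$ and the signal distribution.

Like output agreement, (`M_Audit`) can have uninformative equilibria as well. In the binary model with $P_L>1/2$, we remove them by changing the check mode. In the *anchored* version of check $i$, worker $i$ receives PANEL and all others receive GLANCE. Worker $i$ is paid $4N/(\gamma_L(\gamma_H-\gamma_L))$ if he agrees with a random peer. Audits use the unanimity score of Lemma 3.2(d).

**Theorem 3.6.** Consider the binary model with $P_L>1/2$ under Assumption 2.1. Obedience is an equilibrium of anchored (`M_Audit`), and in every equilibrium all workers are almost surely obedient. Hence every equilibrium gives $U_D\ge\mathrm{OPT}-O(\varepsilon)$.

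### 3.3 Comparison with output agreement and with verification

This subsection concerns the binary model with a common cost distribution $F$.

**Large crowds.** Suppose that $P_L=1/2$. Let $V_\infty(p)$ be the value of Wald's [1947] testing problem with samples of accuracy $P_H$ at price $p$. That is, it is the supremum, over sequential tests of bounded length, of accuracy minus $p$ times the expected number of samples. Define

$$p^*=\inf_{s:\,F(s)>0}\ s\Big(1+\frac1{\gamma_HF(s)}\Big).$$

> **Mechanism 2 (`S_GA`).** Fix an odd $k$, a sequential test $\pi$ of length at most $k$, a probability $\varepsilon$, and payments $B$ and $b$.
>
> 1. Each worker volunteers or opts out. Those who opt out receive $b$.
> 2. If fewer than $k+1$ volunteer, guess. Otherwise choose $k+1$ volunteers at random, in a secret random order.
> 3. With probability $1-\varepsilon$, consult them as $\pi$ requires and pay them nothing. Otherwise consult all of them and pay by GA with bonus $B$. Do not reveal which case occurred. In both cases decide according to $\pi$.

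**Theorem 3.7.** Let $P_L=1/2$. Then $\mathrm{OPT}_N\le V_\infty(p^*)$ for every $N$. For every $\eta>0$ and all large $N$, (`S_GA`) with suitable parameters has an equilibrium with $U_D\ge V_\infty(p^*)-\eta$ and payments bounded independently of $N$. If $F$ is concave, then $p^*=1/(\gamma_Hf(0))$, and every individual payment can be kept below $\eta$.

Here $f(0)$ is the right derivative of $F$ at zero, which may be infinite. When it is finite, an unlimited supply of almost costless workers still leaves a positive price per signal.

Ordinary output agreement can be far from this limit, because the few informed answers are mixed with many guesses.

**Proposition 3.8.** Let $P_L=1/2$ and $F(c)=\sqrt c$. Then $\mathrm{OPT}_N\to1$. For every $N$ and $B$, every equilibrium of PA or GA with a common effort threshold and truthful answers has $U_D\le1/2+\gamma_H^3/8$, however the answers are aggregated.

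Guessing gives $1/2$. The fraction of the limiting gain that these equilibria obtain is therefore at most $\gamma_H^3/4$.

**Verification.** A *verified* mechanism learns $Y$ for free after taking its decision, and may use $Y$ in its payments. The next result is in the spirit of Bulow and Klemperer [1996].

**Theorem 3.9.** Let $F$ be concave and let $P_L\ge1/2$ be arbitrary. Consider any equilibrium of any verified mechanism with $N$ workers, and let $m$ be its expected number of workers who exert effort. If

$$m>\frac{N(N+2)}{P_H-P_L}\cdot\frac{r^N}{1-r^N},\qquad r=\frac{1-P_H}{P_H},$$

then its utility is strictly below the unverified optimum $\mathrm{OPT}_{N+1}$.

For example, take $P_H=0.8$ and $P_L=0.5$. Five unverified workers then beat every verified four-worker mechanism with $m\ge0.32$.

## 4 Learning the optimal mechanism

Now there are $T$ independent tasks with the same known signal distribution. Each task goes to $N$ workers. Costs are drawn afresh for each worker and task from one atomless distribution $F$, which the requester does not know. Workers return and maximize their total utility. We assume that $2N$ workers are available, and define regret by

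$$R(T)=T\cdot\mathrm{OPT}(F)-\sum_{t=1}^TU_D^t.$$

Here $\mathrm{OPT}(F)$ is the single-task optimum with $N$ workers, and $U_D^t$ is the expected utility on task $t$. This benchmark is at least the utility of output agreement with its best bonus.

### 4.1 (`L_Audit`)

> **Mechanism 3 (`L_Audit`).** Split the workers into two groups of $N$, which take tasks alternately. On task $t$:
>
> 1. Take the $n=N\lfloor t/2\rfloor$ earlier cost reports of the *other* group.
> 2. If they are distinct and lie in $(0,1)$, sort them as $x_1<\dots<x_n$ and put $x_0=0$, $x_{n+1}=1$. Let $\hat F_t$ be piecewise linear with $\hat F_t(x_j)=j/(n+1)$. Otherwise let $\hat F_t$ be uniform.
> 3. Run (`M_Audit`) with the virtual costs of $\hat F_t$ and with $\varepsilon=1/(4N\sqrt T)$.

**Remark:** No exploration phase is needed, since (`M_Audit`) elicits every cost even when its prices are wrong. Its rare audit payments are $O(\sqrt T)$.

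### 4.2 Equilibrium analysis for (`L_Audit`)

**Theorem 4.1.** Obedience on every task is a perfect Bayesian equilibrium of (`L_Audit`). In the binary model with $P_L>1/2$, under Assumption 2.1 and with anchored checks, workers are almost surely obedient on every task in every perfect Bayesian equilibrium.

A group's reports set only the other group's prices. The two groups would gain from inflating their reports for each other, but such an arrangement unravels from the last task.

### 4.3 Performance of (`L_Audit`)

**Theorem 4.2.** Under obedience, $R(T)\le O(\sqrt T)$ for either version of the checks. The constant depends only on $N$ and the signal distribution, and not on $F$.

## 5 Conclusion

For binary effort, independent private costs and uncapped nonnegative payments, elicitation without verification reduces to sequential search at explicit prices. The lack of ground truth enters through one coefficient per worker. In the binary model, this determines the limiting value of a large crowd with uninformative free signals and limits what verification is worth. With informative free signals and truthful tie-breaking, the optimum can also be learned without collusive equilibria. We do not know an exact formula under a fixed payment cap, or when workers may see the free signal before choosing effort.

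## References

- M. Alvim, K. Chatzikokolakis, C. Palamidessi and G. Smith. Measuring information leakage using generalized gain functions. *CSF*, 2012.
- Y. Azrieli. Monitoring experts. *Theoretical Economics*, 2021.
- M. Bollini, M. Castiglioni and A. Marchesi. Matching tasks to agents: Mechanism design for multi-agent contracts. arXiv:2610.31002, 2026.
- J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.
- J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 1989.
- F. Cacciamani, M. Castiglioni and N. Gatti. Online information acquisition: Hiring multiple agents. arXiv:2307.06210, 2023.
- I. Chakraborty, F. Khalil and J. Lawarrée. Competitive procurement with ex post moral hazard. CESifo Working Paper 8863, 2021.
- A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. *WWW*, 2013.
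- L. de Alfaro, M. Faella, V. Polychronopoulos and M. Shavlovsky. Incentives for truthful evaluations. arXiv:1608.07886, 2016.
- B. Dutta and A. Sen. Nash implementation with partially honest individuals. *Games and Economic Behavior*, 2012.
- A. Gershkov and B. Szentes. Optimal voting schemes with costly information acquisition. *Journal of Economic Theory*, 2009.
- D. Gottlieb and H. Moreira. Simple contracts with adverse selection and moral hazard. *Theoretical Economics*, 2022.
- Q. Han, D. Simchi-Levi, R. Tan and Z. Zhao. Multi-agent adaptive mechanism design. arXiv:2512.21794, 2025.
- Y. Hu, M. Wainwright and S. Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821, 2026.
- I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.
- R. Jurca and B. Faltings. Minimum payments that reward honest reputation feedback. *EC*, 2006.
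- P. Legros and S. Matthews. Efficient and nearly-efficient partnerships. *Review of Economic Studies*, 1993.
- Y. Liu and Y. Chen. Learning to incentivize: Eliciting effort via output agreement. *IJCAI*, 2016.
- Y. Liu and Y. Chen. Sequential peer prediction: Learning to elicit effort using posted prices. *AAAI*, 2017.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- N. Miller, P. Resnick and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 2005.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- M. Papireddygari and B. Waggoner. Contracts with information acquisition, via scoring rules. *EC*, 2022.
- D. Rahman. But who will monitor the monitor? *American Economic Review*, 2012.
- T. Roughgarden and O. Schrijvers. Ironing in the dark. *EC*, 2016.
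- N. Shah and D. Zhou. Double or nothing: Multiplicative incentive mechanisms for crowdsourcing. *NIPS*, 2015.
- A. Wald. *Sequential Analysis*. Wiley, 1947.

# Appendices

## A Proof for Lemma 3.2

Restrict the second argument of $g$ to the support of $X_{-i}$, and set $g=0$ elsewhere. Definition 3.1 is then a finite linear program. It is bounded, because constant maps $\sigma$ give $g(x,w)\le1/P(X_{-i}=w)$.

(a) Let $g$ be optimal and put $g_i=g/\lambda_i$. The first and third properties are immediate. For any $\phi$, the score $g(\phi(x),w)$ is also feasible, so its expectation is at most $\lambda_i$. This gives the second.

(b) By linear programming duality, there are weights $y_\sigma\ge0$ with sum $\lambda_i$ such that, for all $x$ and $w$,
$$\sum_\sigma y_\sigma P(\sigma(Z_i)=x,\,X_{-i}=w)\ge P(X_i=x,\,X_{-i}=w).$$
Draw $\sigma$ with probability $y_\sigma/\lambda_i$.

(c) Here $Z_i$ is also independent of $X_{-i}$, so only constant maps matter. The constraints are $\sum_wP(X_{-i}=w)g(x,w)\le1$, one for each $x$. For each $x$ it is optimal to put all the weight on a $w$ that maximizes $P(X_i=x\mid X_{-i}=w)$.

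(d) Let $\mu=2P(Y=x\mid X_{-i}=w)-1$. Then
$$P(X_i=x\mid w)=\tfrac12(1+\gamma_H\mu),\qquad P(Z_i=x\mid w)=\tfrac12(1+\gamma_L\mu).$$
Their ratio increases in $\mu$. The largest value of $\mu$ is $\theta=(1-r^{N-1})/(1+r^{N-1})$, attained when all peers have signal $x$. The constraint for the identity map thus gives $\lambda_i\le(1+\gamma_H\theta)/(1+\gamma_L\theta)$.

Now condition on the peers being unanimous. Reporting $X_i$ matches them with probability $(1+\gamma_H\theta)/2$. Reporting $Z_i$, a constant, or $1-Z_i$ matches with probability $(1+\gamma_L\theta)/2$, $1/2$, or $(1-\gamma_L\theta)/2$, respectively. So the unanimity score attains the bound, and $\rho_i=(1/\theta+\gamma_L)/(\gamma_H-\gamma_L)=\rho^{(N)}$. The same comparison with $\gamma_H$ shows that, after effort, the truthful map is strictly best for this score. ∎

## B Proof for Lemma 3.3

Fix the other workers' equilibrium strategies. Each course of action $\alpha$ for worker $i$ has an expected payment $P_\alpha$ and an effort probability $e_\alpha$. Neither depends on $c_i$, by independence. Let
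$$U(c)=\sup_\alpha\,(P_\alpha-c\,e_\alpha).$$
This function is finite and convex, with slopes in $[-1,0]$. Let $q_i=-U'$, taking a one-sided derivative where necessary.

Almost every type $c$ attains $U(c)$ in equilibrium. Since $F_i$ is atomless, almost every type is also an interior point of differentiability. Such a type exerts effort with probability $q_i(c)$, and his expected payment is
$$U(c)+cq_i(c)=U(1)+\int_c^1q_i+cq_i(c). \tag{3}$$

We claim that $U(1)\ge U(0)/\lambda_i$. Given $\alpha$, define $\alpha'$ to follow $\alpha$ with one change. Whenever $\alpha$ calls for effort, $\alpha'$ reads $Z_i$ and continues as if it had seen $X_i=\sigma(Z_i)$, with $\sigma$ from Lemma 3.2(b).

Let $\Omega$ consist of $c_{-i}$, $X_{-i}$, $Z_{-i}$, and the random seeds of the requester, the other workers and $\alpha$. Until $i$ examines the task, play is determined by $\Omega$. In particular, $\Omega$ determines whether $\alpha$ calls for effort.

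- If it does not, $\alpha$ and $\alpha'$ receive the same nonnegative payment.
- If it does, the remaining play is determined by $\Omega$ and the value $x$ that $i$ treats as his signal. His payment is some $H(x,\Omega)\ge0$. Given $\Omega$, the law of $(X_i,Z_i)$ is its law given $X_{-i}$. Lemma 3.2(b) therefore yields
$$E[H(\sigma(Z_i),\Omega)\mid\Omega]\ge E[H(X_i,\Omega)\mid\Omega]/\lambda_i.$$

Thus $P_{\alpha'}\ge P_\alpha/\lambda_i$ and $e_{\alpha'}=0$. Taking the supremum over $\alpha$ proves the claim.

Since $U(0)=U(1)+\int_0^1q_i$, the claim says that $(\lambda_i-1)U(1)\ge\int_0^1q_i$. Substituting into (3) and taking expectations proves the lemma. If $\lambda_i=1$, the same inequality forces $q_i=0$ on $(0,1]$. ∎

*Verified mechanisms.* In the binary model, add $Y$ to $\Omega$ and take $\sigma$ to be the identity. We have $P(Z_i=x\mid\Omega)\ge(P_L/P_H)\,P(X_i=x\mid\Omega)$. So the lemma holds for verified mechanisms with $\rho_i$ replaced by $\rho^{(\infty)}=P_L/(P_H-P_L)$.

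## C Proof for Lemma 3.4

Drop the index $i$, and let $h(p)=\max_s\{pF(s)-C(s)\}$. Monotonicity of $\psi$ is immediate from its definition.

The function $s(p)$ is nondecreasing. Indeed, if $p<p'$ and $s(p)>s(p')$, then $F(s(p))\ge F(s(p'))$, so $s(p)$ would be a larger maximizer at $p'$. It is also right-continuous, because its right limit at $p$ is a maximizer at $p$ by continuity. Hence, for $p<2$,
$$\psi(c)\le p\iff c\le s(p).$$

The function $h$ is convex, has $h(0)=0$, and has $F(s(p))$ as a subgradient at $p$. For $0\le p\le2$ it follows that
$$h(p)=\int_0^pP(\psi(c)\le y)\,dy=E\,(p-\psi(c))^+.$$

For any $s$, take $p=\psi(s)$. Monotonicity of $\psi$ gives
$$C(s)\ge pF(s)-h(p)=E[\psi(c)\mathbf 1\{c\le s\}]. \tag{4}$$
Together with (2), this proves the inequality in the lemma.

If $s=s(p)$ with $p<2$, then $C(s)=pF(s)-h(p)=E[\psi(c)\mathbf 1\{\psi(c)\le p\}]$. So the two ends of (4) are equal. Both are continuous in $s$, so they are also equal at the left limits $s(p-)$. They are equal at $s=0$ too.

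If $q=a\circ\psi$ is as in the lemma, each set $\{q>u\}$ is empty or has the form $\{\psi\le p\}$ or $\{\psi<p\}$ with $p\le1$. Its endpoint $s_u$ is $0$, $s(p)$ or $s(p-)$. Equation (2) now gives equality.

Finally, let $F$ be concave and write $\varphi(c)=c+(F(c)+\rho)/f(c)$. The derivative of $pF(s)-C(s)$ is almost everywhere $f(s)(p-\varphi(s))$ where $f>0$, and is negative where $f=0$. The function $\varphi$ is strictly increasing where finite. Hence $s(p)=\sup\{c:\varphi(c)\le p\}$, and $\psi=\min\{2,\varphi\}$ outside a countable set. ∎

## D Proof for Theorem 3.5

*Upper bound.* Fix a mechanism and an equilibrium. We may assume that expected payments are finite. Condition on all costs and all random seeds. Play then reads at most one signal of each worker, chooses each reading as a function of earlier readings, and ends with a decision. It is therefore a search policy, and
$$E\Big[v(d,Y)-\sum_i\psi_i(c_i)e_i\Big]\le E\,V(\psi_1(c_1),\dots,\psi_N(c_N)).$$
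Lemmas 3.3 and 3.4 give $E[\mathrm{pay}_i]\ge E[\psi_i(c_i)e_i]$. This proves the upper bound.

*Payments are well defined.* Fix $i$ and the other reports, and drop the index. We have
$$q(c)=(1-\varepsilon)q^0(c)+\varepsilon(1-c),$$
where $q^0(c)=a_i(\pi_p)$ at report $c$. Thus $q$ is strictly decreasing, $q(1)=0$, and $q>0$ on $[0,1)$. A worker who reports $1$ never receives WORK.

For $c<c'$ we have $G(c)-G(c')\ge c\,(q(c)-q(c'))\ge0$. Also $0\le G\le q$. So all payments are nonnegative and $O(1/\varepsilon)$.

*Incentives.* A pure plan consists of a cost report and, for each instruction, an effort level and a map from signals to answers. Suppose that the others are obedient. Expected utility separates into three parts.

After GLANCE, payment does not depend on the answer, so obedience is optimal.

The instruction PANEL has probability $(2N-1)\varepsilon$ regardless of the report, and the answer affects $i$'s payment only in check $i$. By Lemma 3.2(a), truthfulness is optimal after effort. Effort raises expected payment by at least
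$$2N\varepsilon(1+\rho)(1-1/\lambda)=2N\varepsilon,$$
which exceeds its expected cost.

The remaining part consists of the audit payment, the payment in Step 4, and the cost of effort after WORK. With report $\tilde c$, the instruction WORK has probability $q(\tilde c)$ in the search mode and in audit $i$. These two modes have total probability $\kappa$. In audit $i$ the instruction is independent of the real signals. Effort with a truthful answer therefore gives
$$\kappa\big[\rho G(0)+\varepsilon+G(\tilde c)-c\,q(\tilde c)\big], \tag{5}$$
and effort with another answer map gives no more. Since $(1+\rho)/\lambda=\rho$, shirking gives at most
$$\kappa\big[\rho G(0)+\varepsilon-\varepsilon\,q(\tilde c)(1-1/\lambda)\big]. \tag{6}$$

Expression (5) is uniquely maximized at $\tilde c=c$, because for $\tilde c\ne c$,
$$[G(c)-cq(c)]-[G(\tilde c)-cq(\tilde c)]=\int_c^{\tilde c}\big(q(y)-q(\tilde c)\big)\,dy>0.$$
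Its maximum is at least (6), since $G(c)-cq(c)\ge0$. Obedience is thus optimal for every profile of the others' costs. This argument used only the monotonicity of the price maps $\psi_i$.

*Utility.* The decision follows $\pi_p$ with probability at least $1-(2N+1)\varepsilon$. By (5), worker $i$'s expected payment given $c_{-i}$ is
$$\kappa\,(C_i[q_i]+\varepsilon)+2N(1+\rho_i)\varepsilon.$$
By linearity and (2), $C_i[q_i]\le C_i[q_i^0]+\varepsilon(1+\rho_i)$. Hence, for any nondecreasing price maps,
$$U_D\ge E\,v(\pi_p)-\sum_iE_{c_{-i}}C_i[q_i^0]-O(\varepsilon). \tag{7}$$
For the price maps $\psi_i$, the equality case of Lemma 3.4 applies to $q_i^0$; its value at the single report $1$ is irrelevant. The right side of (7) is then $E\,V(\psi_1(c_1),\dots,\psi_N(c_N))-O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## E Proof for Theorem 3.6

We restrict equilibrium plans in four steps. Each step is valid for any belief about the other workers' plans that respects the earlier steps.

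*Step 1: GLANCE.* This instruction has positive probability, and the answer has no effect on the worker's payment. A worker with positive cost exerts no effort. By Assumption 2.1 he reports $Z_i$. Zero costs have probability zero.

*Step 2: PANEL.* This instruction now has probability $N\varepsilon$. The answer is rewarded only in check $i$, where by Step 1 it is compared with a free signal. Truthful reporting agrees with probability $(1+\gamma_H\gamma_L)/2$ after effort and $(1+\gamma_L^2)/2$ without it. Constant and flipped answers agree with probability at most $1/2$. Effort thus raises expected payment by $2N\varepsilon$ and costs at most $N\varepsilon$. Obedience after PANEL is strictly optimal.

*Step 3: WORK.* By Step 2, audit panels report their costly signals. Audit instructions come from simulated signals, so expected audit payments do not depend on how others behave after WORK. In particular, (6) still bounds the utility of shirking.

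Reporting $1$ gives exactly $\kappa[\rho G(0)+\varepsilon]$. This is strictly better than any report below $1$ followed by shirking. For a report below $1$ followed by effort, the truthful answer map is strictly best, by Appendix A. So every worker either reports $1$ and never receives WORK, or obeys WORK.

*Step 4: cost reports.* By Steps 1 and 3, the search runs on true signals, whatever costs were reported. Hence (5) holds, and its unique maximizer is the true cost.

The same calculations show that obedience is an equilibrium. Anchored checks cost $O(\varepsilon)$ in expectation, so (7) remains valid. ∎

## F Proof for Theorem 3.7

Write $\gamma=\gamma_H$. Since $\rho^{(N)}\ge1/\gamma$, we have $C_i(s)\ge p^*F(s)$ for all $s$. By (2) and Lemma 3.3, every equilibrium pays at least $p^*$ times its expected number of efforts. Given costs and seeds, play is a search policy in which free signals are useless. Hence $\mathrm{OPT}_N\le V_\infty(p^*)$.

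For the lower bound, fix $s$ with $F(s)>0$. Consider the profile in which workers volunteer exactly when $c_i\le s$, and exert effort and answer truthfully when consulted. Let $m$ be the expected length of $\pi$, and put $\bar m=(1-\varepsilon)m+\varepsilon(k+1)$. Let $(1+\theta)/2$ be the accuracy of the majority of $k$ costly signals.

Let $w$ be the probability that a given volunteer is chosen in Step 2. His position is uniform, and whether he is consulted does not depend on his own answer. So he is consulted with probability $q=w\bar m/(k+1)$. Set
$$B=\frac{2s\bar m}{(k+1)\varepsilon\gamma\theta},\qquad b=\frac{w\varepsilon B}2=\frac{qs}{\gamma\theta}.$$

Opting out gives $b$, and so does volunteering and shirking. Volunteering with effort and a truthful answer gives
$$w\varepsilon B\,\frac{1+\gamma\theta}2-cq=b+q(s-c),$$
and other answer maps give no more. The profile is therefore an equilibrium.

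The expected number of consulted workers is $NF(s)q\le\bar m$. Total expected payment is thus
$$Nb+NF(s)qs\le\frac{\bar m}{\theta}\,s\Big(1+\frac1{\gamma F(s)}\Big).$$
The decision value tends to $v(\pi)$ as $N\to\infty$.

Choose $\pi$ nearly optimal for $V_\infty(p^*)$. Then choose $k$ so that $\theta$ is close to $1$, then $\varepsilon$ so that $\bar m$ is close to $m$, and then $s$ nearly attaining $p^*$. For large $N$ this gives $U_D\ge V_\infty(p^*)-\eta$. Also $b\le B\le2s/(\varepsilon\gamma\theta)$, which does not depend on $N$.

If $F$ is concave, $s/F(s)$ is nondecreasing. The infimum defining $p^*$ is then the limit as $s\to0$, namely $1/(\gamma f(0))$. We may therefore take $s$ small enough that $B<\eta$. ∎

## G Proof for Proposition 3.8

Here $f(0)=\infty$, so Theorem 3.7 gives $\mathrm{OPT}_N\to V_\infty(0)=1$.

Take an equilibrium with common threshold $s$ and truthful answers, and put $S=Ns$. By Lemma 3.3, payments total at least $S/\gamma_H$ in expectation.

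Given $Y=y$, the answers are independent, and each is correct with probability $(1+\gamma_H\sqrt s)/2$. Call their joint law $\mathcal P_y$, and let $\mathcal U$ be uniform on $\{0,1\}^N$. Bounding each coordinate's relative entropy by its $\chi^2$ divergence gives $\mathrm{KL}(\mathcal P_y\Vert\mathcal U)\le\gamma_H^2S$. By the triangle and Pinsker inequalities, any decision rule has accuracy at most
$$\tfrac12+\tfrac12\mathrm{TV}(\mathcal P_0,\mathcal P_1)\le\tfrac12+\gamma_H\sqrt{S/2}.$$
Hence $U_D\le\frac12+\gamma_H\sqrt{S/2}-S/\gamma_H\le\frac12+\gamma_H^3/8$. ∎

## H Proof for Theorem 3.9

Write $\rho=\rho^{(\infty)}$ and $\Delta=\rho^{(N+1)}-\rho$. The hypothesis is $m>N(N+2)\Delta$. Let $Q(u)=\min\{c\in[0,1]:F(c)\ge u\}$. Since $F$ is concave and atomless, $Q$ is convex, $Q(0)=0$, and $Q(u)>0$ for $u>0$.

We may assume that the verified equilibrium has finite expected payments. Let $q_1,\dots,q_N$ be its effort probabilities. Draw a uniform worker $i$ and a uniform level $u$, and put $\tau=F(s_u)$, where $s_u$ is the threshold of $q_i$ in (2). Then $E\tau=m/N$. Since $Q(F(s))\le s$, the verified form of Lemma 3.3 shows that total expected payment is at least
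$$N\,E[Q(\tau)(\tau+\rho)]. \tag{8}$$

Now take $N+1$ workers, with independent uniform quantiles $u_j=F(c_j)$. Discard the worker with the largest quantile, and call that quantile $\beta$. Assign the others, in index order, to the $N$ roles of the verified mechanism, with simulated costs $Q(u_j/\beta)$. Given $\beta$ and the discarded index, these costs are independent with law $F$.

Run the randomized search policy that the verified equilibrium induces at the simulated costs. Its decision value equals that of the verified mechanism, because $Y$ is not used before the decision.

We bound this policy's expense at the virtual costs $\psi$ of the unverified problem with $N+1$ workers. Given $\beta$, a role with quantile threshold $\tau$ contributes
$$\int_0^\tau\psi(Q(\beta y))\,dy=\frac1\beta\int_0^{\beta\tau}\psi(Q(y))\,dy\le\frac{Q(\beta\tau)}\beta\,(\beta\tau+\rho+\Delta)\le Q(\tau)(\beta\tau+\rho+\Delta).$$
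The first inequality is (4), and the second is convexity of $Q$.

We have $E\beta=1-1/(N+2)$. The expected expense is therefore below (8) by at least
$$N\,E\Big[Q(\tau)\Big(\frac\tau{N+2}-\Delta\Big)\Big]\ge N\,E[Q(\tau)]\Big(\frac m{N(N+2)}-\Delta\Big)>0.$$
Here we used that $Q(\tau)$ and $\tau$ are nonnegatively correlated, since $Q$ is increasing. By Theorem 3.5, $\mathrm{OPT}_{N+1}$ is at least this policy's decision value minus its expense. ∎

## I Proof for Theorem 4.1

Suppose that, after every history, all workers are almost surely obedient on tasks $t+1,\dots,T$. Consider a worker who is active on task $t$.

His future price maps depend only on the other group's reports. Its earlier reports are already fixed, it makes none on task $t$, and its later reports equal fresh costs. His expected utility from later tasks therefore does not depend on any action taken on task $t$.

He thus faces the single-task game with the price maps of $\hat F_t$. The current signals and mode are independent of the past. The incentive arguments of Appendices D and E hold for all nondecreasing price maps and do not depend on the law of the others' cost reports. So obedience is optimal against obedience. Under the additional assumptions, Appendix E forces obedience on task $t$ after every history. Backward induction proves both statements. ∎

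## J Proof for Theorem 4.2

Let $F$ and $\hat F$ be atomless, and put $\delta=\Vert F-\hat F\Vert_\infty$. Hats denote objects defined from $\hat F$. Let $W(\hat F,F)$ be the right side of (7), without its error term, when prices come from $\hat F$ and costs from $F$. Then
$$W(\hat F,F)=E_F\,V(\hat\psi(c))+\sum_iE_{c_{-i}\sim F}\Big[E_F[\hat\psi_iq_i^0]-C_i[q_i^0]\Big].$$

By integration by parts, replacing $F$ by $\hat F$ changes the expectation of a function of one cost by at most $\delta$ times its total variation.

The function $V\circ\hat\psi$ is monotone in each coordinate and takes values in $[0,1]$. Replacing one coordinate at a time, and using Theorem 3.5, shows that the first term is at least $\mathrm{OPT}(\hat F)-N\delta$.

For fixed $c_{-i}$, the bracket would be zero under $\hat F$, by Lemma 3.4. The function $\hat\psi_iq_i^0$ has variation at most $4$. By (2), $|C_i[q_i^0]-\hat C_i[q_i^0]|\le\delta$. So each bracket is at least $-5\delta$, and
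$$W(\hat F,F)\ge\mathrm{OPT}(\hat F)-6N\delta.$$

Exchanging the two distributions and letting $\varepsilon\to0$ in (7) gives
$$\mathrm{OPT}(\hat F)\ge W(F,\hat F)\ge\mathrm{OPT}(F)-6N\delta.$$
Hence the regret on task $t$ is at most $12N\,E\Vert\hat F_t-F\Vert_\infty+O(\varepsilon)$.

Under obedience, the $n=N\lfloor t/2\rfloor$ reports are independent samples from $F$. For $n\ge1$, their empirical distribution function $F_n$ is within $1/(n+1)$ of $\hat F_t$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that $P(\Vert F_n-F\Vert_\infty>y)\le2e^{-2ny^2}$. Thus $E\Vert\hat F_t-F\Vert_\infty=O(1/\sqrt{Nt})$ for $t\ge2$, and the distance is at most $1$ for $t=1$. Summing over tasks, with $\varepsilon=1/(4N\sqrt T)$, gives $R(T)\le O(\sqrt T)$. ∎
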